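# BOUNDED OR LINEAR: A DICHOTOMY FOR EQUIVARIANT RECURRENT MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent models on simplicial complexes keep hidden states on edges and triangles even when their inputs and outputs lie on nodes. We determine when a wider lower-order state can take their place, for deterministic models whose updates are continuous and equivariant but otherwise unrestricted. For every finite symmetry group, with inputs of the same type as the lower-order state, we prove a dichotomy. Either every higher-order model can be reproduced exactly and for all time at a constant-factor cost in width, or some model of width one forces width $\Theta(T)$ for uniform approximation over $T$ steps. A finite test on subgroups decides which case holds. The linear case requires symmetry. It occurs for node memory on every cycle, and between orders $k-1$ and $k$ on the octahedral $k$-sphere. On that sphere, approximating a suitable one-channel STORM with timescale $\tau$ to small error $\varepsilon$ takes lower-order width $\Theta_k(\tau\log(1/\varepsilon))$. The bounded case includes memories that have no injective equivariant encoding at the lower order.

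## 1 INTRODUCTION

A forecaster for a networked system must keep its summary of the past somewhere. Graph recurrent networks keep it on nodes (Ruiz et al., 2020). STORM (Anonymous, 2026) also keeps it on edges and triangles. In the experiments reported for STORM, these extra states usually improve node forecasts, although on the traffic data their inputs are only averages of node measurements.

It is natural to suspect that such states are only a convenience. On a fixed complex they amount to finitely many numbers, and nodes can be given as many channels as one likes. The following example shows that this reasoning fails for equivariant models.

Take the 4-cycle with vertices $v^\pm,w^\pm$, where each $v$ is adjacent to each $w$. One number per edge maintains the correlations $c(vw)=\sum_{t\le T}x_t(v)x_t(w)$. Now take any continuous, permutation-equivariant model with $H<T$ channels per node, and feed it $x_t(v^\pm)=\pm a_t$ and $x_t(w^\pm)=\pm b_t$.

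Restrict to $a=b$ on the unit sphere of $\mathbb R^T$. Negating $a$ is the same as swapping both pairs, so the state difference $s_T(v^+)-s_T(v^-)\in\mathbb R^H$ is an odd function of $a$. By the Borsuk–Ulam theorem it vanishes somewhere. At that point, swapping $v^+$ and $v^-$ leaves the whole state unchanged. The histories $(a,a)$ and $(-a,a)$ therefore have the same node state, although $c(v^+w^+)$ equals $1$ for one and $-1$ for the other. To track one number per edge, the nodes need as many channels as it takes to store the entire input.

**Related works.** The expressivity of simplicial and temporal graph networks is usually measured by the structures that message passing distinguishes (Bodnar et al., 2021; Gao & Ribeiro, 2022; Eitan et al., 2025). Such bounds depend on the form of the update. With unrestricted node functions, a graph model reproduces any node-level map of a hypergraph model (Rommens et al., 2026). We allow unrestricted updates and constrain only the state that persists between steps. Shikder et al. (2026) apply representation theory to linear recurrent memory, where the group is the object being tracked rather than a symmetry of the model.

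Topological lower bounds are known for continuous encoders (DeVore et al., 1989), sum decompositions of set functions (Wagstaff et al., 2022), and continuous canonicalization (Dym et al., 2024). It is also known that equivariant maps cannot break the symmetry of their input (Smidt et al., 2021). In our bounds the input has less symmetry than the state it produces. Our subgroup test uses closures in the sense of Wielandt (1969), which Maron et al. (2019) applied to the tensor order of static networks. The positive result uses ideas from Oliver's (1976) work on group actions on disks.

**Motivation.** The authors of STORM leave open in which settings higher-order structure is most useful. We ask when it is indispensable: when can no lower-order model of bounded width do the same job, whatever its architecture?

**Contributions.** All results concern deterministic, continuous models that are equivariant under a finite group.

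- **C1. Dichotomy.** When inputs are of type $V$, replacing memory of type $W$ by memory of type $V$ costs either a constant factor or, in the worst case, width $\Theta(T)$. We give the exact criterion (Theorem 1). This decides, on every complex, whether node memory suffices for tasks with node inputs.
- **C2. Hierarchy.** For every $k\ge1$, a STORM of hidden dimension one on the octahedral $k$-sphere, with node inputs and outputs, has no exact finite-width realization below order $k$. We determine the width needed for approximation up to constants (Theorem 2).
- **C3. Typical inputs.** For these hard tasks there is a fixed i.i.d. source such that any model of width $o(T)$ fails within $o(T)$ edits of almost every sample (Theorem 3).

## 2 BACKGROUND

Throughout, $G$ is a finite group, and representations are real, orthogonal and finite-dimensional. We write $G_z$ for the stabilizer of a point $z$. For a subgroup $\Delta\le G$, the space $V^\Delta$ consists of the vectors fixed by $\Delta$. For an integer $H$, the space $V^H$ is the direct sum of $H$ copies of $V$.

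A *memory type* is a faithful representation $V$ with $V^G\ne0$. For a finite simplicial complex $\mathcal K$ and $G\le\operatorname{Aut}(\mathcal K)$, let $V_j$ be the space of real functions on the oriented simplices of order at most $j$. Each simplex of positive order appears with both orientations. Thus $V_j$ contains the *odd* signals, on which the boundary matrices $\mathbf B_r$ act, and the *even* signals, which ignore orientation. Each $V_j$ is a memory type, and $V_0$ is the space of node signals.

The *closure* of a subgroup $\Delta$ in a representation $V$ is
$$\operatorname{cl}_V(\Delta)=\{g\in G:\ gv=v\text{ for all }v\in V^\Delta\}.$$
A state in $V^H$ that is fixed by $\Delta$ is also fixed by $\operatorname{cl}_V(\Delta)$, whatever $H$ is. For $V_j$, the closure consists of the elements of $G$ that preserve every $\Delta$-orbit of oriented simplices of order at most $j$.

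The closure contains $\Delta$, is monotone and idempotent, and commutes with conjugation. We call $\Delta$ *$V$-closed* if it equals its closure. The stabilizer of any point of $V^H$ is $V$-closed.

## 3 EQUIVARIANT RECURRENT MODELS

Let $U$ and $Y$ be input and output representations. A *model with memory $V^H$*, or of *width* $H$, is a recurrence
$$s_t=F(s_{t-1},x_t),\qquad y_t=R(s_{t-1},x_t).\tag{1}$$
Here $s_0\in V^H$ is fixed by $G$, and $F:V^H\times U\to V^H$ and $R:V^H\times U\to Y$ are continuous and equivariant. A *time-varying* model may use different maps at each step.

We assume no locality, Lipschitz bound or bound on computation. Within a step, a model may use global attention or form features of any order.

Graph recurrent networks without node identifiers have the form (1) with $V=V_0$ and $G=\operatorname{Aut}(\mathcal K)$. A STORM of order $j$ has this form with $V=V_j$, where $G$ is the group of automorphisms that preserve its chosen orientations (Anonymous, 2026, Proposition 1). Lifting inputs to higher orders can be absorbed into $F$ and $R$.

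For a model $M$, let $H_V(M;T,\varepsilon)$ be the least width of a time-varying model of type $V$ whose outputs are within $\varepsilon$ of those of $M$, in each coordinate, for all inputs and all $t\le T$. We allow $T=\infty$. If $U=V^d$, storing the inputs in a shift register and recomputing $M$ gives
$$H_V(M;T+1,0)\le dT.\tag{2}$$

## 4 THEORETICAL ANALYSIS

We state the three theorems here and prove them in Appendices A–D.

**Dichotomy.** Let $V$ be a memory type and $W$ any representation. An *obstruction* for $(V,W)$ is a pair of subgroups $N\lhd\Delta\le G$ such that
$$N\text{ is }V\text{-closed},\qquad[\Delta:N]\text{ is prime},\qquad\operatorname{cl}_V(\Delta)\not\subseteq\operatorname{cl}_W(\Delta).$$

**Theorem 1 (Bounded or linear).**

*(a) Suppose there is no obstruction. There is a constant $C=C(G,V,W)$ with the following property. For all $d$ and $h$, every model with input $V^d$ and memory $W^h$ has exactly the same outputs, for all inputs and all times, as a time-invariant model with memory $V^{Ch}$.*

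*(b) Suppose there is an obstruction. There are $\kappa>0$ and a model $M$ with input $V$, memory $W$ and one invariant scalar output with the following property. For all $T$ and $H$, every time-varying model with memory $V^H$ has error at least $\kappa(T-H\dim V)$ at time $T+1$ on some sequence of inputs of norm at most one. Consequently, for every $\varepsilon\ge0$,*
$$\frac{T-\varepsilon/\kappa}{\dim V}\le H_V(M;T+1,\varepsilon)\le T.$$

Theorem 1 rules out intermediate worst-case costs such as $\log T$ or $\sqrt T$. It also shows that if every model can be approximated with width $o(T)$, then every model can be reproduced exactly with bounded width. We call the pair $(V,W)$ *bounded* or *linear* according to the case that holds.

**Hierarchy of simplex orders.** The octahedral sphere $\mathcal O_k$ has vertices $(i,\pm)$ for $0\le i\le k$. Its simplices are the sets with at most one vertex from each pair. Thus $\mathcal O_1$ is the 4-cycle and $\mathcal O_2$ is the octahedron. Orient every simplex by increasing $i$. The group $G=\{\pm1\}^{k+1}$ swaps vertices within pairs and preserves these orientations, so every STORM on $\mathcal O_k$ is $G$-equivariant.

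**Theorem 2 (Every order is needed).** *Fix $k\ge1$ and this group $G$. Let $V$ be $V_j$ for some $j<k$, or the space of functions on all ordered $k$-tuples of vertices. There are $\kappa_k,\varepsilon_k>0$ such that the following holds.*

*For every $\tau\ge1$ there is a STORM $M_\tau$ on $\mathcal O_k$ with hidden dimension one, timescales $1$ and $\tau$, two real input channels on nodes (lifted by averaging), and outputs on nodes. For every time-varying model with memory $V^H$ and $m=H\dim V\le T$, the supremum over inputs of its error at time $T+k+1$ is at least*
$$\kappa_k\big(e^{-m/\tau}-e^{-T/\tau}\big).\tag{3}$$
*Moreover,*
$$H_V(M_\tau;\infty,\varepsilon)=\Theta_k\big(\tau\log(1/\varepsilon)\big)\qquad\text{for }0<\varepsilon\le\varepsilon_k.$$

For $k=2$, no finite stack of matrices indexed by pairs of nodes reproduces one STORM channel on triangles exactly. For approximation, the required width is proportional to the timescale of the forget gate.

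**Typical inputs.** The histories on which a narrow model fails come close to almost every sample from a simple source.

**Theorem 3 (Failures lie near typical inputs).** *Let $M$ be the model of Theorem 1(b), or the model $M_\tau$ of Theorem 2 with $\tau=T$. There is a finite input set $\mathcal X$, independent of $T$, with the following property. Fix a time-varying model with memory $V^H$, where $1\le m=H\dim V\le T/2$. Draw $x_1,\dots,x_T$ independently and uniformly from $\mathcal X$. For $0<\beta<1$, with probability at least $1-\beta$, one can alter at most*
$$m+\sqrt{\tfrac T2\ln L}+\sqrt{\tfrac T2\ln\tfrac1\beta},\qquad L=|\mathcal X|\Big(\frac{eT|\mathcal X|}{m}\Big)^m,$$
*of these inputs and append a query so that the error is at least $\kappa T/2$ or $\kappa_k/5$, respectively. The query has length $1$ or $k+1$, respectively.*

For $H=o(T)$ and $\beta=1/T$, the number of altered steps is $o(T)$.

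## 5 EXAMPLES

The test simplifies for solvable subgroups. Proofs for this section are in Appendix E.

**Corollary 1 (Solvable test).** *If a solvable subgroup $\Delta$ satisfies $\operatorname{cl}_V(\Delta)\not\subseteq\operatorname{cl}_W(\Delta)$, then $(V,W)$ is linear. If $G$ is solvable, this condition is also necessary.*

In the next two statements $G=\operatorname{Aut}(\mathcal K)$. Two vertices are *twins* if their transposition is an automorphism.

**Corollary 2 (Graphs and complexes).**

1. *On every forest, $(V_0,V_1)$ is bounded.*
2. *On every cycle, and on every complex with three mutually adjacent twins, $(V_0,V_1)$ is linear.*
3. *Suppose $\mathcal K$ has $k+1$ disjoint pairs of twins and a simplex with one vertex from each pair. Then $(V_{k-1},V_k)$ is linear.*
4. *Replacing odd edge signals by node and even edge signals is linear on the 3-cycle. Replacing even edge signals by node and odd edge signals is linear on the complete graph $K_4$.*

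Item 4 bears on the orientation-equivariant recurrence that the STORM paper proposes as future work. In general, such a cell needs both odd and even channels in its persistent state.

One might expect the bounded case to mean simply that each higher-order state can be rewritten as a lower-order state. This is false.

**Proposition 1 (Simulation without encoding).** *On the full simplex with five vertices, $(V_2,V_4)$ is bounded. However, there is no injective equivariant map $V_4\to V_2^H$ for any $H$, even a discontinuous one.*

The cause is that $A_5$ has no normal subgroup of prime index. The same group gave the first fixed-point-free action of a finite group on a disk (Floyd & Richardson, 1959).

## 6 CONCLUSION

For deterministic, continuous, equivariant recurrences, width cannot always compensate for where the memory is kept. When the inputs are of the lower-order type, the worst-case cost of moving memory to that type is either a constant factor or a constant fraction of the whole history. The symmetry group determines which. Every simplex order is indispensable on some complex, and the STORM cell itself witnesses the separation.

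## APPENDIX

## A THE LINEAR CASE

### A.1 Forcing a symmetric state

We use the following Borsuk–Ulam theorem (Özaydin, 1987; Volovikov, 1996).

*Let $E=(\mathbb Z/p)^r$ with $p$ prime. Let $A$ be a representation of $E$ with $A^E=0$ and $\dim A\le m$. Every continuous equivariant map from the $(m+1)$-fold join $E^{*(m+1)}$ to $A$ has a zero.*

We apply it by cutting the time axis, as in necklace splitting (Alon, 1987).

**Setting.** Let $N\lhd\Delta\le G$ with $E=\Delta/N\cong(\mathbb Z/p)^r$ and $r\ge1$. Fix $u\in U^N$ and $u_0\in U^G$. Let $S_T:U^T\to V^H$ be continuous and equivariant, as is the map from histories to states of any time-varying model. Put $m=H\dim V$.

Call a word $\zeta\in E^T$ *balanced* if there are $a_1,\dots,a_T\in[0,1]$, all but at most $m$ equal to $1$, such that the history
$$x_t=u_0+a_t\,\zeta_tu\tag{4}$$
has a $\Delta$-fixed state $S_T(x)$.

**Lemma A.1 (Balancing).** *For every $\xi\in E^T$ there is a word $\delta\in E^T$ with at most $m$ changes of letter such that $(\delta_t\xi_t)_{t\le T}$ is balanced.*

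*Proof.* A point of $E^{*(m+1)}$ consists of weights $\lambda_0,\dots,\lambda_m\ge0$ with sum one, together with labels $e_i\in E$. A label is ignored when its weight is zero. Cut $[0,T]$ into consecutive intervals of lengths $T\lambda_i$, and label the $i$-th interval $e_i$. Let $\mu_t(e)$ be the length of the part of $[t-1,t]$ labeled $e$. Set
$$x_t=u_0+\sum_{e\in E}\Big(\mu_t(e)-\max_{e'\ne e}\mu_t(e')\Big)_+\,e\,\xi_tu.$$
This defines a continuous $E$-equivariant map from the join to $(U^N)^T$.

For each $t$, at most one term of the sum is nonzero. Hence $x_t=u_0+a_t\delta_t\xi_tu$, where $\delta_t$ is a maximizer of $\mu_t$ and $a_t\in[0,1]$. We have $a_t=1$ unless one of the $m$ cuts lies inside $(t-1,t)$. Also, $\delta_t=e_{i(t)}$ for an interval $i(t)$ that meets $[t-1,t]$ in positive length. The index $i(t)$ is nondecreasing, so $\delta$ changes letter at most $m$ times.

Since $x$ is fixed by $N$, so is $S_T(x)$. Let $A$ be the orthogonal complement of $(V^H)^\Delta$ in $(V^H)^N$. It is a representation of $E$ with $A^E=0$ and $\dim A\le m$. By the theorem above, the projection of $S_T(x)$ to $A$ vanishes at some point of the join. At that point the state is $\Delta$-fixed. □

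### A.2 Proof of Theorem 1(b)

Let $(N,\Delta)$ be an obstruction. Choose $g\in\operatorname{cl}_V(\Delta)$ and a unit vector $w\in W^\Delta$ with $gw\ne w$. Put $\kappa=(1-\langle w,gw\rangle)/2>0$.

Since $N$ is $V$-closed, each element outside $N$ fixes only a proper subspace of $V^N$. Also $V^N\ne0$. Hence there is a unit vector $u\in V$ with $G_u=N$. In the same way, faithfulness gives a unit vector $q\in V$ with trivial stabilizer.

For $z\in\{u,q\}$, choose a polynomial $P_z$ that equals $1$ at $z$ and $0$ on the rest of the orbit $Gz$. Define
$$\phi_z(x)=\frac{\|x\|}{|G_z|}\sum_{b\in G}P_z\Big(\frac{b^{-1}x}{\|x\|}\Big)\,bw,\qquad\phi_z(0)=0.$$
This map $V\to W$ is continuous, equivariant and positively homogeneous. Since $G_z$ fixes $w$, we have $\phi_z(z)=w$. Let $M$ be the model
$$c_0=0,\qquad c_t=c_{t-1}+\phi_u(x_t),\qquad y_t=\langle c_{t-1},\phi_q(x_t)\rangle.$$

Take any time-varying model with memory $V^H$. Lemma A.1, with $u_0=0$, gives a history (4) whose state is fixed by $\Delta$, and hence by $g$. The output is invariant, so this model gives the same answer to the next input $q$ as to $gq$.

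On the other hand, $\phi_u(a_t\zeta_tu)=a_tw$. Thus $c_T=aw$, where $a=\sum_ta_t\ge T-m$. The two answers of $M$ are $a$ and $a\langle w,gw\rangle$, which differ by $2\kappa a$. One of the two errors is therefore at least $\kappa(T-m)$. The upper bound is (2). □

## B THE BOUNDED CASE

We attach to the state in $W$ an auxiliary coordinate of bounded dimension. Its role is to lower the symmetry of the pair until the state can be recovered from memory of type $V$.

### B.1 Families of subgroups

A *family* of subgroups of a finite group $\Gamma$ is a nonempty set of subgroups closed under conjugation and under taking subgroups. Call a family $\mathcal F$ *prime-closed* if $A'\in\mathcal F$ whenever $A\in\mathcal F$ and $A\lhd A'\le\Gamma$ has prime index.

**Lemma B.1.** *Suppose there is no obstruction, and let $\Gamma$ be $W$-closed. Then*
$$\mathcal F_\Gamma=\{A\le\Gamma:\operatorname{cl}_V(A)\le\Gamma\}$$
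*is a prime-closed family.*

*Proof.* It contains the trivial group because $V$ is faithful. It is a family by the properties of closure.

Let $A\in\mathcal F_\Gamma$, and let $A\lhd A'\le\Gamma$ have prime index. The group $N=\operatorname{cl}_V(A)\le\Gamma$ is $V$-closed and is normalized by $A'$. Put $\Delta=NA'\le\Gamma$. Then $\Delta/N$ is a quotient of $A'/A$.

If $\Delta=N$, then $\operatorname{cl}_V(A')\le N\le\Gamma$. Otherwise $[\Delta:N]$ is prime. Since $(N,\Delta)$ is not an obstruction,
$$\operatorname{cl}_V(A')\le\operatorname{cl}_V(\Delta)\le\operatorname{cl}_W(\Delta)\le\Gamma.\qquad\square$$

The next lemma is a weak form of Oliver's (1976) theorem on separating families. We include a proof by the standard method of attaching cells.

**Lemma B.2 (A compact target).** *Let $\mathcal F$ be a prime-closed family in $\Gamma$. There is a nonempty compact invariant subset $D$ of a representation of $\Gamma$ with two properties. All its stabilizers lie in $\mathcal F$. Every $\Gamma$-CW complex with stabilizers in $\mathcal F$ has a continuous equivariant map to $D$.*

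*Proof.* List representatives $A_1,\dots,A_r$ of the conjugacy classes in $\mathcal F$ by nonincreasing order. We build finite-dimensional $\Gamma$-CW complexes $\emptyset=X_0\subseteq\dots\subseteq X_r$ such that $X_i^{A_i}$ is contractible. At stage $i$ we attach only cells of type $\Gamma/A_i$, which leaves the fixed sets of the earlier groups unchanged.

*Step 1: Concentrating homology.* Write $A=A_i$ and $Q=N_\Gamma(A)/A$. Attaching a cell of type $\Gamma/A$ amounts to attaching a free $Q$-cell to $X_{i-1}^A$. Choose $n\ge2$ larger than $\dim X_{i-1}$. Attach such cells until the $A$-fixed set is an $(n-1)$-connected complex $Y$ of dimension at most $n$.

*Step 2: Projectivity.* We claim that $H_n(Y;\mathbb Z)$ is a projective $\mathbb ZQ$-module. If $Q$ is trivial, this holds because the group is free abelian.

Otherwise, let $P\ne1$ be a Sylow subgroup of $Q$, and let $1\ne P'\le P$. The preimage $A'$ of $P'$ in $N_\Gamma(A)$ is reached from $A$ by successive normal extensions of prime index. So $A'$ lies in $\mathcal F$ and is larger than $A$. Hence $Y^{P'}=X_{i-1}^{A'}$ is contractible.

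The sets $Y^{P'}$ are closed under intersection, so their union $\Sigma$ is acyclic by Mayer–Vietoris. The cellular chains of $(Y,\Sigma)$ are free $\mathbb ZP$-modules, and the sequence
$$0\to H_n(Y)\to C_n(Y,\Sigma)\to\dots\to C_0(Y,\Sigma)\to0$$
is exact. It splits from the right, so $H_n(Y)$ is projective over $\mathbb ZP$. A $\mathbb ZQ$-module that is projective over every Sylow subgroup is projective (Rim, 1959). This proves the claim.

*Step 3: Killing homology.* By the Eilenberg swindle, adding a suitable free module, possibly of infinite rank, makes $H_n(Y)$ free. Realize this addition by attaching free orbits of $n$-cells along constant maps. By the Hurewicz theorem, we can then attach free orbits of $(n+1)$-cells along a basis. The result is simply connected and acyclic, hence contractible. This completes stage $i$.

*Step 4: A compact target.* The complex $X=X_r$ has stabilizers in $\mathcal F$, and $X^A$ is contractible for every $A\in\mathcal F$. Any $\Gamma$-CW complex with stabilizers in $\mathcal F$ therefore maps equivariantly to $X$, by extension over one orbit of cells at a time.

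Let $D$ be the join of $\dim X+1$ copies of the finite $\Gamma$-set $\bigsqcup_i\Gamma/A_i$. Realize it in the permutation representation on its vertices. Its stabilizers lie in $\mathcal F$. For $A\in\mathcal F$, the set $D^A$ is a join of $\dim X+1$ nonempty sets, so it is $(\dim X-1)$-connected. The same extension argument maps $X$ to $D$. □

### B.2 What memory of type $V$ separates

The next lemma is the usual interpolation argument of invariant theory.

**Lemma B.3.** *For every representation $Z$ of $G$ there are $C$ and a proper equivariant polynomial map $\Psi:Z\to V^C$ such that*
$$\Psi(z)=\Psi(z')\quad\Longrightarrow\quad z'=gz\ \text{ for some }g\in\operatorname{cl}_V(G_z).$$

*Proof.* Let $\Psi$ list a basis of the equivariant polynomial maps $Z\to V$ of degree at most $2|G|$. Fix $0\ne v_0\in V^G$. The map $y\mapsto\|y\|^2v_0$ lies in their span, so $\Psi$ is proper.

Suppose $\Psi(z)=\Psi(z')$. Choose a product $P$ of fewer than $2|G|$ affine functions that equals $1$ at $z$ and vanishes on the rest of $Gz\cup Gz'$. For $v\in V^{G_z}$, put
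$$Q_v(y)=\frac1{|G_z|}\sum_{b\in G}P(b^{-1}y)\,bv.$$
This map lies in the span and satisfies $Q_v(z)=v$. Hence $Q_v(z')=v$.

If $z'\notin Gz$, then $Q_{v_0}(z')=0$, a contradiction. So $z'=gz$ for some $g$. For every $v\in V^{G_z}$ we then have $v=Q_v(gz)=gv$. □

### B.3 One decoder for all maps

**Lemma B.4 (Lifting).** *Suppose there is no obstruction. There are $C$ and a continuous equivariant map $\pi:V^C\to W$ with the following property. For every $n$, each continuous equivariant map $f:V^n\to W$ factors as $f=\pi\circ\tilde f$, where $\tilde f:V^n\to V^C$ is continuous and equivariant.*

*Proof.* Let $\Gamma$ range over the $W$-closed subgroups. Lemmas B.1 and B.2 give a compact set $D_\Gamma$ for the family $\mathcal F_\Gamma$, inside a representation $R_\Gamma$ of $\Gamma$. Define
$$\rho_\Gamma(w)=\min\big(\{1\}\cup\{\|gw-w\|:g\in G\setminus\Gamma\}\big).$$
This function is continuous and $\Gamma$-invariant. It is positive exactly when $G_w\le\Gamma$.

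*Step 1: Augmented states.* Let
$$Z=W\oplus\bigoplus_\Gamma\operatorname{Map}(G,R_\Gamma),$$
where $G$ acts on maps by $(g\mu)(a)=\mu(g^{-1}a)$. Let $\mathcal Z$ consist of the points $(w,(\mu_\Gamma)_\Gamma)$ that satisfy
$$\mu_\Gamma(a)\in\rho_\Gamma(a^{-1}w)\,D_\Gamma,\qquad\mu_\Gamma(a\gamma)=\gamma^{-1}\mu_\Gamma(a)\tag{5}$$
for all $\Gamma$, $a\in G$ and $\gamma\in\Gamma$. This set is $G$-invariant. It is closed because each $D_\Gamma$ is compact.

We claim that
$$\operatorname{cl}_V(G_z)\le G_w\qquad\text{for every }z=(w,\mu)\in\mathcal Z.\tag{6}$$
Take $\Gamma=G_w$, which is $W$-closed and contains $G_z$. For $\gamma\in G_z$ we have $\mu_\Gamma(1)=\mu_\Gamma(\gamma^{-1})=\gamma\mu_\Gamma(1)$. Since $\rho_\Gamma(w)>0$, the group $G_z$ fixes the point $\mu_\Gamma(1)/\rho_\Gamma(w)$ of $D_\Gamma$. Hence $G_z\in\mathcal F_\Gamma$, which is (6).

*Step 2: The decoder.* Take $\Psi:Z\to V^C$ from Lemma B.3. By (6), two points of $\mathcal Z$ with the same image have the same component $w$. So the rule $\pi(\Psi(w,\mu))=w$ defines an equivariant map on $\Psi(\mathcal Z)$.

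Since $\Psi$ is proper, $\Psi(\mathcal Z)$ is closed and $\mathcal Z\to\Psi(\mathcal Z)$ is a closed map. Therefore $\pi$ is continuous. Extend it to $V^C$ by Tietze's theorem and average the extension over $G$. Neither $C$ nor $\pi$ depends on $n$ or $f$.

*Step 3: The lift.* The set $O_\Gamma=\{y\in V^n:\rho_\Gamma(f(y))>0\}$ is open and $\Gamma$-invariant. For $y\in O_\Gamma$, the stabilizer $G_y$ is $V$-closed and satisfies $G_y\le G_{f(y)}\le\Gamma$. Thus $G_y\in\mathcal F_\Gamma$.

A smooth manifold with a smooth action of a finite group has an equivariant triangulation (Illman, 1978). So $O_\Gamma$ is a $\Gamma$-CW complex, and Lemma B.2 gives a continuous $\Gamma$-equivariant map $e_\Gamma:O_\Gamma\to D_\Gamma$.

Put $\bar e_\Gamma(y)=\rho_\Gamma(f(y))\,e_\Gamma(y)$ on $O_\Gamma$, and $\bar e_\Gamma(y)=0$ elsewhere. This map is $\Gamma$-equivariant, and it is continuous because $D_\Gamma$ is bounded. Define $\mu_\Gamma^y(a)=\bar e_\Gamma(a^{-1}y)$. The map
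$$y\mapsto\big(f(y),(\mu^y_\Gamma)_\Gamma\big)$$
is continuous and $G$-equivariant, and its values satisfy (5). Its composition with $\Psi$ is the required $\tilde f$. □

### B.4 Proof of Theorem 1(a)

Let $(F,R,c_0)$ be a model with input $V^d$ and memory $W^h$. Let $\Pi:V^{Ch}\to W^h$ apply $\pi$ to each of $h$ blocks. Apply Lemma B.4 to the $h$ components of $(s,x)\mapsto F(\Pi s,x)$. This gives a continuous equivariant map $\tilde F:V^{Ch}\times V^d\to V^{Ch}$ with
$$\Pi\tilde F(s,x)=F(\Pi s,x).$$
Next lift the constant map $V\to W^h$ with value $c_0$, and evaluate the lift at $0$. This gives a $G$-fixed state $s_0$ with $\Pi s_0=c_0$. By induction, $\Pi s_t=c_t$ for all $t$ and all inputs. The readout $R(\Pi s,x)$ then reproduces every output. □

## C HIERARCHY PROOF

We prove Theorem 2. The subgroup of even swaps used below also underlies the gadget of Cai et al. (1992).

**Architecture.** The derivative $\tanh^{(k+1)}$ is not identically zero and has integral zero over $\mathbb R$. We can therefore fix $b$ and $\alpha>0$ such that it is positive on $[b-\alpha,b+\alpha]$.

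Write the two node channels as $(v_t,q_t)$, and let a bar denote the mean over the vertices of a simplex. Put $\gamma=e^{-1/\tau}$. Starting from zero states, define $M_\tau$ by
$$\begin{aligned}
c_t^{(k)}&=\gamma\,c_{t-1}^{(k)}+(1-\gamma)\tanh(b+\bar v_t),\\
c_t^{(r)}&=e^{-1}c_{t-1}^{(r)}+\tfrac12\tanh\big(\mathbf B_{r+1}h_{t-1}^{(r+1)}\big)&&(r<k),\\
h_t^{(r)}&=\operatorname{sigmoid}(\bar q_t)\odot\tanh c_t^{(r)}&&(r\le k).
\end{aligned}$$
The output is $y_t=h_t^{(0)}$.

This is a STORM cell with $\Delta t=1$ and $[1,\tau]\subseteq[\tau_{\min},\tau_{\max}]$. Biases set the input and forget gates. The only coupling between orders is the degree-zero upper injection in the hidden branch. All cells stay in $[-1,1]$, and each row of $\mathbf B_{r+1}$ has at most $2k$ nonzero entries.

**Step 1: A symmetric lower-order state.** Let $\chi(\omega)=\prod_i\omega_i$ for $\omega\in G$, and let $\Delta=\ker\chi\cong(\mathbb Z/2)^k$. A tuple of at most $k$ vertices misses one of the $k+1$ pairs. It is fixed by the swap of that pair, which lies outside $\Delta$. So $\Delta$ and $G$ have the same orbits on such tuples, and $V^\Delta=V^G$.

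Fix $\lambda>0$ and put $\theta=1-\frac1{2k+2}$. Let $u$ be the input with $v(i,\pm)=\pm\alpha$ and $q=0$. Let $u_0$ be the input with $v=0$ and $q\equiv-\lambda\theta$. For any competing model, Lemma A.1 with $N=1$ gives a history (4) after which its state is fixed by $\Delta$, and hence by all of $G$. Fix any such history.

**Step 2: The top cells are not symmetric.** Let $\sigma_r=\{(0,+),\dots,(r,+)\}$. The top simplices are $\omega\sigma_k$ for $\omega\in G$. For $a\in[0,1]$, put $a'=a\alpha/(k+1)$ and
$$\psi(a)=\frac1{|G|}\sum_\omega\chi(\omega)\tanh\Big(b+a'\sum_i\omega_i\Big)=\frac1{|G|}\int_{[-a',a']^{k+1}}\tanh^{(k+1)}\Big(b+\sum_iz_i\Big)\,dz.$$
By the choice of $b$ and $\alpha$, we have $\psi\ge0$ and $\psi(1)>0$.

Since $\chi(\zeta_t)=1$, the substitution $\omega\mapsto\zeta_t\omega$ in the term for time $t$ gives
$$\hat c:=\frac1{|G|}\sum_\omega\chi(\omega)\,c_T^{(k)}(\omega\sigma_k)=(1-\gamma)\sum_{t=1}^T\gamma^{T-t}\psi(a_t)\ge\psi(1)\,(\gamma^m-\gamma^T).$$
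The inequality holds because at most $m$ of the $a_t$ differ from $1$, and in the worst case these carry the $m$ largest weights.

The number $2\hat c$ is the difference between the mean cell values over even and over odd $\omega$. So two top cells differ by at least $2\hat c$.

**Step 3: Reading a top cell at a node.** For $\omega\in G$, define a query of length $k+1$. At time $T+1+l$, for $0\le l\le k$, it has $v=0$ and
$$q=\lambda\big(\mathbf 1_{\omega\sigma_{k-l}}-\theta\big),$$
where $\mathbf 1_\sigma$ is the indicator of the vertices of $\sigma$.

Let $\eta=\operatorname{sigmoid}(-\lambda/(2k+2))$. Up to time $T$, every output gate is at most $\eta$. At time $T+1+l$, the gate is within $\eta$ of $1$ on $\omega\sigma_{k-l}$ and its faces, and within $\eta$ of $0$ elsewhere.

First replace the gates by these ideal values $0$ and $1$. The cells of order $r<k$ then vanish through time $T+k-r$. At time $T+1+l$, only the simplex $\omega\sigma_{k-l}$ can have a nonzero hidden value. By induction on $l$, the final output at the vertex $\omega\sigma_0$ is
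$$\Lambda\big(\gamma\,c_T^{(k)}(\omega\sigma_k)+(1-\gamma)\tanh b\big),$$
where
$$\Lambda=\pm\,\vartheta^{\circ k}\circ\tanh,\qquad\vartheta(z)=\tanh\big(\tfrac12\tanh z\big).$$
The sign is a product of incidence numbers and does not depend on $\omega$. Put $\ell_k=\min_{[-1,1]}|\Lambda'|>0$.

Now restore the true gates. Let $e_r$ be the largest difference between true and ideal hidden values at order $r$, over all simplices and all times up to $T+k+1$. The top cells are unaffected, so $e_k\le\eta$. For $r<k$,
$$e_r\le\eta+\frac{k}{1-e^{-1}}\,e_{r+1}\le\eta+2k\,e_{r+1}.$$
Thus $e_0\le(2k+1)^k\eta$.

**Step 4: The lower bound.** The competing model has a $G$-fixed state at time $T$. By equivariance, its output at $\omega\sigma_0$ after query $\omega$ does not depend on $\omega$. By Steps 2 and 3, and since $\gamma\ge e^{-1}$, some query gives error at least
$$\kappa_k(\gamma^m-\gamma^T)-(2k+1)^k\eta,\qquad\kappa_k=\ell_k\psi(1)/e.\tag{7}$$
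Letting $\lambda\to\infty$ proves (3).

If the error is at most $\varepsilon$ at all times, letting $T\to\infty$ in (3) gives $H\dim V\ge\tau\ln(\kappa_k/\varepsilon)$. For $\varepsilon\le\varepsilon_k:=\min\{\kappa_k^2,\tfrac12\}$, this is at least $\tfrac\tau2\ln(1/\varepsilon)$.

**Step 5: The upper bound.** Compare a run of $M_\tau$ with a copy that is reset to zero at some time and then receives the same inputs. Let $d_r(n)$ be the largest cell difference at order $r$, measured $n$ steps after the reset. The output gates of the two runs agree, so hidden differences are bounded by cell differences. Hence
$$d_r(0)\le1,\qquad d_k(n)\le\gamma^n,\qquad d_r(n)\le e^{-1}d_r(n-1)+k\,d_{r+1}(n-1)\quad(r<k).$$
Since $e^{-1}+\frac15\le e^{-1/(2\tau)}$, induction gives $d_r(n)\le(5k)^{k-r}e^{-n/(2\tau)}$.

It therefore suffices to store the last $n=\lceil2\tau\ln((5k)^k/\varepsilon)\rceil$ inputs and rerun $M_\tau$ on them in the readout. The space $V$ contains a copy of $V_0$, so width $2n$ is enough. □

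## D TYPICAL INPUTS PROOF

We prove Theorem 3. Take $E$, $u$ and $u_0$ from Appendix A.2 or Appendix C, and put $\mathcal X=u_0+Eu$. In both cases $E$ acts freely on the orbit of $u$, so $|\mathcal X|=|E|$.

In the STORM case, we have $\tau=T$ and $m\le T/2$, so $\gamma^m-\gamma^T\ge e^{-1/2}-e^{-1}>\frac15$. We can therefore fix $\lambda$, depending only on $k$, so that (7) is at least $\kappa_k/5$. In both cases, the earlier proofs show that every history (4) witnessing a balanced word has a query with the stated error.

Let $\mathcal B\subseteq E^T$ be the set of balanced words. The number of words with at most $m$ changes of letter is at most
$$|E|\sum_{i\le m}\binom{T-1}{i}(|E|-1)^i\le L.$$
By Lemma A.1, the translates of $\mathcal B$ by the inverses of these words cover $E^T$. So $\mathcal B$ has density at least $1/L$.

Let $f(\xi)$ be the Hamming distance from a uniformly random word $\xi$ to $\mathcal B$. Changing one letter changes $f$ by at most one. By McDiarmid's (1989) inequality, each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has probability at most $e^{-2t^2/T}$. In particular,
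$$1/L\le\mathbb P(f=0)\le e^{-2(\mathbb Ef)^2/T},$$
so $\mathbb Ef\le\sqrt{(T/2)\ln L}$. With probability at least $1-\beta$, we also have $f\le\mathbb Ef+\sqrt{(T/2)\ln(1/\beta)}$.

Change $\xi$ to a nearest balanced word, and then adjust at most $m$ amplitudes as in (4). The total number of altered steps is within the stated bound. □

## E PROOFS FOR THE EXAMPLES

**Proof of Corollary 1.** Suppose there is no obstruction, and let $\Delta$ be solvable. Put $\Gamma=\operatorname{cl}_W(\Delta)$. By Lemma B.1 and induction along a composition series, $\Delta\in\mathcal F_\Gamma$. That is, $\operatorname{cl}_V(\Delta)\le\operatorname{cl}_W(\Delta)$. For the second statement, if $G$ is solvable then so is the group $\Delta$ in any obstruction. □

**Proof of Corollary 2.**

1. Each tree has a central vertex or a central edge. Map a noncentral oriented edge to its endpoint farther from the center, and record whether it points inward or outward. Map a central oriented edge to its head. This injects the oriented edges equivariantly into three copies of the vertex set. So $V_1$ is a subrepresentation of $V_0^4$, and $\operatorname{cl}_{V_0}(\Delta)\le\operatorname{cl}_{V_1}(\Delta)$ for every $\Delta$.

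2. Let $\Delta$ be the group that rotates the cycle, or the three twins. A reflection, or a transposition of two of the twins, preserves the vertex orbits of $\Delta$. It reverses the circulating flow, which is $\Delta$-fixed. Apply Corollary 1.

3. Let $\Delta$ consist of the products of an even number of the $k+1$ transpositions. As in Step 1 of Appendix C, a single transposition lies in $\operatorname{cl}_{V_{k-1}}(\Delta)$. It moves the $\Delta$-orbit of the given $k$-simplex. Apply Corollary 1.

4. On the 3-cycle, the rotation group is transitive on nodes and on unoriented edges. It fixes the circulating flow, which a reflection reverses. On $K_4$, let $\Delta$ be the stabilizer of a perfect matching, a group of order eight. It is transitive on nodes, and every edge is reversed by one of its elements. Its closure for node and odd edge signals is therefore $S_4$. But $\Delta$ fixes the indicator of the matching, and $S_4$ does not. Apply Corollary 1 in both cases. □

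**Proof of Proposition 1.** Here $G=S_5$. Let $S$ be its four-dimensional standard representation. The odd signals of order $r$ form $\Lambda^{r+1}\mathbb R^5\cong\Lambda^{r+1}S\oplus\Lambda^rS$, where $\Lambda^3S\cong S\otimes\mathrm{sgn}$ and $\Lambda^4S\cong\mathrm{sgn}$. The even signals of orders three and four form $\mathbb R^5$ and $\mathbb R$.

Thus $V_2$ contains $S$ and $S\otimes\mathrm{sgn}$, and every irreducible summand of $V_4$ other than $\mathrm{sgn}$ occurs in $V_2$. Hence
$$\operatorname{cl}_{V_4}(\Delta)=\operatorname{cl}_{V_2}(\Delta)\cap\operatorname{cl}_{\mathrm{sgn}}(\Delta).$$
The last closure is $A_5$ if $\Delta\le A_5$, and $S_5$ otherwise. In an obstruction, $\Delta$ has a normal subgroup of prime index, so $\Delta\ne A_5$. It remains to show that $\operatorname{cl}_{V_2}(\Delta)\le A_5$ for every proper subgroup $\Delta$ of $A_5$.

- If $\Delta$ is intransitive, it fixes a nonzero vector $v\in S$, and also $v\otimes1\in S\otimes\mathrm{sgn}$. A permutation that fixes both is even.
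- If $\Delta$ is transitive, it lies in a dihedral group of order ten, so it preserves the edge set of a pentagon. Its closure preserves that edge set too, and every symmetry of a pentagon is even.

So there is no obstruction, and Theorem 1(a) applies.

Finally, an oriented simplex with at most three vertices is fixed by the transposition of two other vertices. Every $A_5$-fixed point of $V_2^H$ is therefore $S_5$-fixed. Let $w\ne0$ be an odd signal on the top simplex. It is fixed by $A_5$ and negated by odd permutations. Any equivariant map $V_4\to V_2^H$ thus sends $w$ and $-w$ to the same point. □

## F LIMITATIONS AND FUTURE WORK

The lower bounds need an exact symmetry that the competing model respects. Node identifiers, random initial states, or orientations that break the symmetry can avoid them. When $G$ is trivial, every pair is bounded. The results therefore do not by themselves explain the gains measured on any particular dataset.

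The simulator in Theorem 1(a) uses global continuous updates, and its constant depends on the complex and may be large. We do not claim that it can be implemented by local message passing or learned efficiently.

Theorem 1 allows inputs at every order that the replacing memory occupies. If the inputs are confined to still lower orders, part (a) continues to apply, and Theorem 2 gives a separation at every order. An exact criterion for that setting remains open.
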